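# Minimax Regret for Piecewise-stationary Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays one of $n$ arms and queries $\ell$ of them at each step, while the reward distributions change at unknown instants. Suppose that the first $T$ steps form at most $k$ stationary segments, where $k\ge2$, and that in each segment the best arm leads by at least $\Delta\le 1/4$. We show that the minimax regret is
$$\Theta\Big(\frac k\Delta\Big(\frac n\ell+\log\frac{nT\Delta^2}{k}\Big)\Big)$$
when $T\Delta^2> k(n/\ell+\log n)$, and $\Theta(\min\{T,\sqrt{kT(n/\ell+\log n)}\})$ otherwise. Thus $n/\ell$ is added to the logarithm of the horizon, whereas earlier logarithmic bounds multiply the two. A single algorithm attains these rates without knowing $T$, $k$, $\Delta$ or the size of the changes. It also adapts to the gap of each individual segment.

## 1. Introduction

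An agent that sees only the rewards it collects must pay to learn whether a neglected arm has improved. An agent that sees every reward learns this for free. Yu and Mannor (2009) proposed a model between the two, in which $\ell$ of the $n$ arms may be queried at each step. They bound the regret of their windowed mean-shift detection (WMD) algorithm by
$$O\Big(\frac{kn\log T}{\ell\epsilon^2}+\frac{kn\log T}{\Delta}+\frac{n^2}{\Delta}\Big).\tag{1}$$
The algorithm is given the horizon $T$ and a number $\epsilon$ such that every change moves some mean by more than $2\epsilon$. Later results for the expert problem yield $O(k(n/\ell)\log(nT)/\Delta)$; see Section 3.2. What does a change really cost?

We answer this question up to an absolute constant, jointly in all the parameters. Reacting to a change involves two tasks. The agent must *find* a promising arm, which involves all the arms but needs only constant confidence. It must then *confirm* that its current arm is beaten, which needs high confidence but involves only two arms. The costs of the two tasks add up. The main difficulty is to preserve this when the gaps, and the lengths of the segments, are unknown and vary arbitrarily.

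**Example 1.1 (Many channels).** A radio transmits on one of $n$ channels and senses one channel per slot. When the gaps are constant, the bounds above allow a regret of order $n\log T$ per change. We obtain $n+\log T$.

**Example 1.2 (Recurring changes).** A market shifts once every $L$ days on average, indefinitely. A bound proportional to $k\log T$ eventually exceeds $T$ and says nothing. Our cost per change depends on $\log L$ and not on $T$.

Section 2 describes the model and Section 3 reviews earlier results. Section 4 gives the algorithm and its guarantee, Section 5 proves the matching lower bound, and Section 6 discusses limitations.

## 2. Setting

There are $n\ge2$ arms, labelled $1,\dots,n$. The reward of arm $i$ at step $t$ is $b_t(i)\in[0,1]$. Logarithms are natural unless a base is shown.

### 2.1. Reward Process

The vectors $b_1,b_2,\dots$ are independent, but the coordinates of one vector may be dependent. Their distributions are fixed in advance. The mean $\beta_t=\mathbb E b_t$ is constant between consecutive *change-points* $1=\nu_1<\nu_2<\cdots$. These cut $\{1,\dots,T\}$ into *segments* $I_1,\dots,I_k$.

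The *gap* $\Delta_j\ge0$ is the difference between the two largest coordinates of $\beta_{\nu_j}$. We assume nothing about the lengths of the segments or the sizes of the changes.

### 2.2. Decision-maker

**Assumption 2.1 (Partial observation).** At step $t$, the agent uses its past observations and private randomness to choose an arm $a_t$ and a set $S_t$ of $\ell$ arms, where $1\le\ell\le n$. It then observes $b_t(i)$ for $i\in S_t$.

This is the model of Yu and Mannor (2009), except that the agent may randomize. Our algorithm does not need to see $b_t(a_t)$. Our lower bound holds even if that reward is revealed too.

### 2.3. Notion of Regret

The agent is compared with the best arm of each step:
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i\beta_t(i)-\beta_t(a_t)\Big).$$
Our bounds involve $H=n/\ell+\log n$ and the rate
$$\Psi(T,k,\Delta)=\begin{cases}\dfrac k\Delta\Big(H+\log\dfrac{T\Delta^2}{kH}\Big)&\text{if }T\Delta^2>kH,\\[2mm] \min\{T,\sqrt{kTH}\}&\text{otherwise.}\end{cases}$$
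Since $\log H\le H/2$, this is within a factor of two of the rate in the abstract.

## 3. Related Works

We group earlier results by reward model, and indicate the ideas that we borrow from each group.

### 3.1. Stochastic Multi-armed Bandit

Without changes, queries make the regret bounded. Rouyer and Seldin (2020) obtain $O(n/\Delta)$ with one query per step. Median elimination (Even-Dar et al., 2006) finds a nearly best arm with a number of samples linear in $n$. Our search routine is a parallel, fixed-budget form of it; see also Karnin et al. (2013).

### 3.2. Adversarial Expert Problem

The closest result to ours is due to Luo and Schapire (2015). For $\ell=n$, their parameter-free algorithm AdaNormalHedge.TV has regret $O(k\log(nT)/\Delta)$ on piecewise-stationary rewards. Querying the arms in rotation, and updating once every $\lceil n/\ell\rceil$ steps, turns this into $O(k(n/\ell)\log(nT)/\Delta)$. This is the best logarithmic bound for our model that we can extract from the literature. We improve it by a factor of order at least $\min\{n/\ell,\log(nT)\}$. We also replace $T$ by $T\Delta^2/k$ inside the logarithm, which is a gain even for $\ell=n$.

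Queries against arbitrary reward sequences are studied by Avner et al. (2012), who also treat switching baselines, and by Seldin et al. (2014). Lu et al. (2024) obtain regret $\widetilde O(\sqrt{n|I|})$ on every interval $I$ with two observations per step. These guarantees grow at least as the square root of time. Our proof bounds the regret partly by a fraction of itself, a device familiar from Gaillard et al. (2014).

### 3.3. Non-stationary Bandits

Without queries, changes force a regret of order $\sqrt T$ (Garivier & Moulines, 2011). The rate $\widetilde O(\sqrt{nkT})$ is attainable without knowing $k$ (Auer et al., 2019; Wei & Luo, 2021). From the last two works we take the idea of scheduling tests of many lengths at random. Giving priority to the shortest test follows Wei and Luo.

### 3.4. Change Detection

For a single change among many streams, adaptive sampling can remove the number of streams from the leading term of the detection delay (Xu et al., 2021; Gopalan et al., 2021; Kartzman et al., 2026). This is the precedent for separating finding from confirming. Those works bound the delay of one detection, not the regret under arbitrarily spaced changes. Our alarm rule counts exceedances at many thresholds, in the spirit of higher criticism (Donoho & Jin, 2004).

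## 4. Multi-armed Bandits with Adaptive Queries

In this section, $H$ is rounded up to a power of two, which affects the bounds only by a constant factor. The letter $C$ denotes absolute constants that may differ from line to line.

The agent always plays an *incumbent* arm $a$. Define
$$g_t=\max_{i\ne a}\beta_t(i)-\beta_t(a).$$
The regret of step $t$ is $\max\{g_t,0\}$. On segment $I_j$, we have $g_t=-\Delta_j$ if $a$ is optimal, and $g_t\ge\Delta_j$ otherwise.

Our basic component estimates $g_t$. A *probe of size $N$*, where $N$ is a power of two, uses the queries of $2N$ steps, not necessarily consecutive. It has two parts, and any spare queries are ignored.

* **Search ($N$ steps).** If $N<16H$, let the *challenger* $c$ be any arm other than $a$. Otherwise, start with all arms other than $a$. While more than $\ell$ arms survive, perform passes $r=0,1,\dots$. Pass $r$ samples every survivor $m_r=\lfloor(3/2)^rN\ell/(16n)\rfloor$ times afresh and keeps the empirically better half, rounded up. Finally, sample all survivors $N/2$ times afresh and let $c$ be the empirically best.
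* **Comparison ($N$ steps).** At each step, draw a uniform sign $\sigma$. Query $c$ if $\sigma=1$ and $a$ otherwise. Record $\sigma(2b-1)$, where $b$ is the observed reward. The *score* $y$ is the average of the $N$ records.

Pass $r$ has $\lceil(n-1)/2^r\rceil>\ell$ arms, so it takes at most $2nm_r/(2^r\ell)\le(3/4)^rN/8$ steps. Hence the search fits in $N$ steps.

**Lemma 4.1 (Probes).** *Consider a probe of size $N$ on a fixed set of steps.*

*(i) Let $\bar g$ be the average of $g_t$ over the comparison steps. Then $\mathbb P(y\ge\bar g+x)\le e^{-Nx^2/2}$ for all $x\ge0$.*

*(ii) Suppose that $\beta_t=\beta$, and hence $g_t=g$, on all steps of the probe. Define its error by*
$$\xi=\max_{i\ne a}\beta(i)-\beta(c)+|y-\beta(c)+\beta(a)|.$$
*Then $|y-g|\le\xi$ and $\mathbb E\xi\le160\sqrt{H/N}$.*

*Proof.* Given $c$, the records are independent, lie in $[-1,1]$, and have means $\beta_t(c)-\beta_t(a)\le g_t$. Hoeffding's inequality gives (i).

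In (ii), the first claim is the triangle inequality. The absolute value in $\xi$ has expectation at most $1/\sqrt N$. The remaining part of $\xi$ is at most $1$, which suffices if $N<16H$. So let $N\ge16H$, in which case $m_r\ge(3/2)^rN/(32H)$.

Suppose that the best surviving mean drops by more than $x$ in pass $r$. Then at least half of the arms of that pass are worse than its best arm by more than $x$, yet empirically no worse. Each arm has this property with probability at most $2e^{-m_rx^2/2}$. By Markov's inequality, such a drop has probability at most $4e^{-m_rx^2/2}$. Integrating over $x$, the expected total drop is at most
$$\sum_r\sqrt{8\pi/m_r}\le155\sqrt{H/N}.$$
The final choice is among at most $\ell$ arms. By the maximal inequality for sub-Gaussian variables, it loses at most $\sqrt{(\log\ell)/N}$ in expectation. Adding the three contributions proves (ii). □

### 4.1. The TAH Algorithm

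The algorithm (Figure 1) works in *stages*. A stage has an incumbent $a$, a resolution $\eta\le1$ and a depth $d\ge H$. Both $\eta$ and $d$ are powers of two. The stage is a *trial* if $d=H$ and a *hold* otherwise. With $K=2^{28}$, set
$$N=\frac{Kd}{\eta^2},\qquad (M,h)=\begin{cases}(1,\ \eta)&\text{in a trial},\\(2^d,\,-2\eta)&\text{in a hold},\end{cases}\qquad W=4MN.$$
The stage is planned to last $W$ steps, during which it tests the hypothesis $g_t\le h$. So a trial checks that the incumbent is nearly best, and a hold checks that it keeps a clear lead.

For $s=1,\dots,\log_2N$, let $N_s=2^{-s}N$ and $p_s=2^{-s/4}/32$. Note that $\sum_sp_s\le1/4$. The planned steps are cut into consecutive blocks of $8N_s$ steps, called *$s$-windows*.

---

**Input:** $n$ and $\ell$. Start with any arm $a$ and $(\eta,d)=(1,H)$. In each stage, number the steps from $1$ and do the following.

1. **(Play.)** Play $a$ at every step.
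2. **(Main probe.)** Run a probe of size $N$ on the first $2N$ odd steps. Call its challenger $c$ and its score $y$.
3. **(Side probes.)** When an $s$-window begins, mark it independently with probability $p_s$. Allot each even step to the shortest marked window containing it, if any. A marked $s$-window runs a probe of size $N_s$ on the first $2N_s$ steps allotted to it. For an integer $\lambda\ge1$, the window is a *$\lambda$-hit* if this probe finishes with score at least $h+2\sqrt{\lambda/N_s}$.
4. **(Alarm.)** At the end of the $v$-th $s$-window, consider each $\lambda\ge1$ with $s+\lambda>\log_2(d/H)$. Raise an alarm if, for one of them, the number of $\lambda$-hits among the first $v$ $s$-windows is at least
$$s+5+p_se^{-\lambda}v.$$
An alarm ends the stage at once, and the next stage has parameters $(a,1,H)$.
5. **(Update.)** If all $W$ steps pass without an alarm, the stage is *completed*. The next parameters are:
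   * $(a,4\eta,2d)$, if $y\le-9\eta$;
   * $(a,\eta,2d)$, if $y>-9\eta$ in a hold;
   * $(a',\eta/2,H)$, if $y>-9\eta$ in a trial, where $a'=c$ if $y>0$ and $a'=a$ otherwise.

*Figure 1.* Trial-and-hold (TAH) algorithm.

---

Since $y\ge-1$, the resolution never exceeds $1$. The alarms cut time into *epochs*. A trial with $\eta=2^{-m}$ has *level* $m$. An epoch consists of trials of levels $0,1,2,\dots$, possibly followed by holds of depths $2H,4H,\dots$.

### 4.2. TAH Regret

For $\rho\in(0,1]$ and $x\ge0$, define
$$\phi_\rho(x)=\frac{H+\log(\max\{x,\rho\}/\rho)}{\max\{x,\rho\}},\qquad \Phi(\rho)=\rho T+\sum_{j=1}^k\phi_\rho(\Delta_j).$$
One may read $\phi_\rho(\Delta_j)$ as the cost of segment $j$ when a regret of $\rho$ per step is tolerated.

**Theorem 4.1 (TAH regret).** *Suppose that Assumption 2.1 holds. There is an absolute constant $C$ such that, for every reward process of Section 2.1 and every $T$, the TAH algorithm satisfies*
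$$R_T\le C\inf_{0<\rho\le1}\Phi(\rho).\tag{2}$$
*In particular,*
$$R_T\le C\sum_{j=1}^k\frac{n/\ell+\log(nT)}{\Delta_j}.\tag{3}$$
*Moreover, if there are at most $k$ segments and all gaps are at least $\Delta\ge0$, then*
$$R_T\le C\,\Psi(T,k,\Delta).\tag{4}$$

*Remark 1 (Comparison with WMD).* For $T\ge2$, the bound (3) is at most a constant times the middle term of (1) alone. The other two terms of (1) disappear, as do the assumption on the size of the changes and the need to know $T$ and $\epsilon$.

*Remark 2 (Query-regret trade-off).* Let $T\Delta^2>kH$. By (4) and Corollary 5.1 below, about $n/\log(nT\Delta^2/k)$ queries per step, rounded up, are necessary and sufficient to match the regret of full observation within a constant factor.

*Proof of Theorem 4.1.* Fix $\rho$ and write $\phi=\phi_\rho$ and $\Phi=\Phi(\rho)$. Since $H\ge1$, the function $\phi$ is nonincreasing and at most $H/\rho$. It also satisfies
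$$\phi(x/\theta)\le\theta\phi(x)\quad(\theta\ge1),\qquad\phi(2^iz)\le(1+i)2^{-i}\phi(z)\quad(z\ge\rho,\ i\ge0).\tag{5}$$

The *price* of a stage is $P=d/\eta$, so that $\eta N=KP$. Let $Q$ be the expected total price of the stages begun by time $T$. It is finite, because there are at most $T$ such stages and each price is either $H$ or at most twice the previous one. If a stage is cut short, the result of one of its probes means the result that it would have had if the stage had run as planned.

There are five steps. Step 1 bounds the regret in terms of $Q$. Step 2 studies the algorithm under constant means. Steps 3 and 4 bound $Q$, and Step 5 combines the bounds.

**Step 1 (Regret of one stage).** Condition on the history at the start of a stage. Let $\tau$ be the number of steps that it runs up to time $T$. We claim that its expected regret on those steps is at most
$$C\Big(P+\rho\,\mathbb E\tau+\mathbb E\sum_{j\le k:\ \text{the stage runs at time }\nu_j}\phi(\Delta_j)\Big).\tag{6}$$

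Let $\rho'=\max\{\rho,\eta/M\}$. Since $\tau\le4MN$, we have $\rho'\tau\le\rho\tau+4KP$. Call the intersection of the planned steps with a segment a *piece*. On a piece, $g_t$ has a constant value $g$. The pieces with $g\le3\rho'$ cost at most $3\rho'\tau$ in total.

Every other piece satisfies $g-h\ge\max\{2\eta,2\rho',2g/3\}$. In a trial this follows from $h=\eta\le\rho'$, and in a hold it follows from $h=-2\eta$. Let $x_i=2^i\eta$, and assign the piece to the *class* $i\ge1$ for which $x_i\le g-h<2x_i$. Then
$$\rho'<x_i\le3\qquad\text{and}\qquad g\le3x_i.$$

*Choice of a test.* Fix a nonempty class $i$, and let $\lambda=\lceil2\log(x_i/\rho')\rceil\ge1$. Since $x_i/\rho'\le2^{i+d}$, we have $\lambda\le2(i+d)$, and so $H+\lambda\le5di$. Choose $s$ such that
$$2^{19}(H+\lambda)\le N_sx_i^2<2^{20}(H+\lambda).\tag{7}$$
This is possible because $N_1x_i^2=2^{27}d4^i$ exceeds the left side, while $N_sx_i^2\le9$ for the largest $s$. From (7),
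$$2^{-s}<2^{-8}\,\frac{H+\lambda}{d\,4^i}.$$
Hence $2^{-s}\le i4^{-i}$. Also $2^{-s}<2^\lambda H/d$, so the alarm rule does monitor the pair $(s,\lambda)$.

*Inner windows.* Call an $s$-window *inner* if it lies inside a piece of class $i$. Such a window is marked with probability $p_s$. Independently, shorter marked windows cover an expected fraction at most $1/4$ of its $4N_s$ even steps. So, with probability at least $1/2$, enough steps remain for its probe to finish.

Given such marks, Lemma 4.1(ii), Markov's inequality and (7) show that $\xi\le x_i/2$ with probability at least $1/2$. The score is then at least $h+x_i/2\ge h+2\sqrt{\lambda/N_s}$. Thus an inner window is a $\lambda$-hit with probability at least $p_s/4$, independently of the history before it.

Let $U$ be the number of inner windows that the stage begins. When the last of them begins, no alarm has been raised, and at most $\tau/(8N_s)$ $s$-windows have ended. That last window adds at most one hit. Therefore
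$$\frac{p_s}4\,\mathbb EU\le s+6+p_se^{-\lambda}\frac{\mathbb E\tau}{8N_s}.$$
Each inner window costs at most $24x_iN_s$. So the inner windows of class $i$ have expected cost at most
$$96\,\frac{x_iN_s(s+6)}{p_s}+12\,x_ie^{-\lambda}\,\mathbb E\tau.$$
We have $x_iN_s=2^{i-s}KP$ and $2^{-s}(s+6)/p_s\le C2^{-2s/3}$. Hence the first term is at most $CPi^{2/3}2^{-i/3}$, whose sum over $i$ is at most $CP$. The second term is at most $12\rho'^2\,\mathbb E\tau/x_i$. Its sum over the classes is at most $24\rho'\,\mathbb E\tau$, because $x_i>\rho'$.

*Ends of pieces.* The rest of a piece of class $i$ lies in at most two $s$-windows. By (7), it costs at most $C(H+\lambda)/x_i$. For the first piece of the stage, we use
$$(H+\lambda)/x_i\le5i2^{-i}P\le3P.$$
Any later piece starts at some $\nu_j$, and costs nothing unless the stage runs at that time. Here $x_i>\rho$ and $x_i\ge g/3\ge\Delta_j/3$, so
$$(H+\lambda)/x_i\le2\phi(x_i)\le6\phi(\Delta_j).$$

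This proves (6). Exactly one stage runs at each $\nu_j$. Summing over the stages gives, for an absolute constant $C_1$,
$$R_T\le C_1(Q+\Phi).\tag{8}$$

**Step 2 (Constant means).** In this step, suppose that the means stay constant forever from the start of the stage considered. Call a stage *sound* if $g\le h$. Call it *accurate* if its main probe has error $\xi\le\eta/2$. Let $q=\log_2(d/H)$. By Lemma 4.1(ii), conditionally on the past,
$$\mathbb P(\text{inaccurate})\le320\sqrt{H/(Kd)}\le0.02\cdot2^{-q/2}.\tag{9}$$

In a sound stage, Lemma 4.1(i) shows that each $s$-window is a $\lambda$-hit with probability at most $p_se^{-2\lambda}$, independently of earlier $s$-windows. Let $X_v$ count the $\lambda$-hits among the first $v$ of them. Then $\exp(\lambda X_v-p_se^{-\lambda}v)$ is a nonnegative supermartingale starting at $1$. An alarm from the pair $(s,\lambda)$ requires it to reach $e^{\lambda(s+5)}\ge e^{5+(s+\lambda-1)}$.

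At most $r$ pairs have $s+\lambda-1=r$. By the maximal inequality for supermartingales, a sound stage therefore satisfies
$$\mathbb P(\text{alarm})\le e^{-5}\sum_{r\ge\max\{q,1\}}re^{-r}.\tag{10}$$
The right side of (9), summed over $q\ge0$, is below $0.07$. The corresponding sum for (10) is $e^{-5}\sum_{r\ge1}r(r+1)e^{-r}<0.02$.

Now consider an accurate, completed stage.

* If $y\le-9\eta$, then $g\le-8\eta$. The next stage is a hold of resolution $4\eta$, so it is sound.
* If $y>-9\eta$ in a sound hold, the next hold has the same $a$ and $\eta$, so it is sound.
* If $y>-9\eta$ in a trial, the next trial is sound, whether or not this one is. Indeed, if $y\le0$, then $g\le\xi\le\eta/2$. If $y>0$, the definition of $\xi$ shows that no arm, including $a$, exceeds $\beta(c)$ by more than $\xi\le\eta/2$.

If the gap is at least $10\eta$, the incumbent of a sound trial is optimal. Then $g\le-10\eta$, and accuracy forces $y\le-9\eta$.

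A trial and the holds that directly follow it have $q=0,1,2,\dots$. Applying (9) and (10) to them in turn gives the following property.

> **(S)** Conditionally on the past, with probability at least $0.9$, a sound trial is completed and is followed either by a sound trial of the next level, or by an endless sequence of holds. If the gap is at least $10\eta$, the second alternative has probability at least $0.9$.

**Step 3 (Stages that double the price).** We return to a general reward process. Call a stage *doubling* if it is completed by time $T$ with $y>-9\eta$. The price doubles after such a stage, halves after any other completed stage, and equals $H$ at the start of an epoch. Let $J$ be the number of epochs begun by time $T$. Summing over the stages begun by time $T$ gives $\sum P\le HJ+\frac12\sum P+2\sum_{\text{doubling}}P$, that is,
$$\sum P\le2HJ+4\sum_{\text{doubling}}P.\tag{11}$$
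Let $\Gamma=\max\{20,12C_1\}$. We distinguish three kinds of doubling stages.

*First kind: $P\le\rho W$.* These stages are disjoint and completed, so their total price is at most $\rho T$.

*Second kind: every segment meeting the first $4N$ steps has gap at least $\Gamma\eta$.* On those steps $|g_t|\ge\Gamma\eta$, and hence
$$g_t\le-\Gamma\eta+2\max\{g_t,0\}.$$
Let $G$ be the sum of $\max\{g_t,0\}$ over those steps. Both $G$ and the condition on the gaps are determined at the start of the stage.

If $G\ge\Gamma\eta N/4$, then $P\le G/\Gamma$, and a completed stage has incurred regret at least $G$. Otherwise the main probe has $\bar g\le-\Gamma\eta/2\le-10\eta$. By Lemma 4.1(i), the stage is then doubling with probability at most $e^{-Kd/2}\le1/16$. So the second kind has expected total price at most $R_T/\Gamma+Q/16$.

*Third kind: all others.* Here $P>\rho W$, which implies $\eta\ge\rho M$. Moreover, the stage meets a segment $I_j$ with $\Delta_j<\Gamma\eta$. Let $z_j=\max\{\rho,\Delta_j/\Gamma\}$. Call any stage *$j$-costly* if it meets $I_j$ and has $\eta\ge\max\{z_j,\rho M\}$. Every stage of the third kind is $j$-costly for some $j$.

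Let $Z_j$ be the total price of the $j$-costly stages, plus $H$ times the number of epochs begun in $I_j$. Taking expectations in (11) yields
$$Q\le4\Big(\rho T+\frac{R_T}\Gamma+\frac Q{16}+\sum_j\mathbb EZ_j\Big).\tag{12}$$

**Step 4 (Price charged to one segment).** We show that
$$\mathbb EZ_j\le C\big(\phi(z_j)+\rho|I_j|\big).\tag{13}$$

*One epoch.* A pair $(\eta,d)$ occurs at most once in an epoch, and a hold with $\eta\ge\rho M$ has $d\le\log_2(\eta/\rho)$. So, for a given $\eta$, the stages of an epoch with $\eta\ge\rho M$ have total price at most
$$\frac{H+2\log_2(\eta/\rho)}{\eta}\le3\phi(\eta).$$
Summing over powers of two with (5), we obtain, within one epoch and for every $z\ge\rho$,
$$\sum_{\text{stages with }\eta\ge\max\{z,\rho M\}}P\le12\,\phi(z).\tag{14}$$
At most one epoch begun before $\nu_j$ meets $I_j$. It contributes at most $12\phi(z_j)$ to $Z_j$.

*Epochs begun in $I_j$.* Let $m^*$ be the least $m\ge0$ with $2^{-m}\le z_j$, and let $w_m=\phi(2^{-m})$. Consider an epoch begun in $I_j$ whose last trial begun in $I_j$ has level $m$. Its $j$-costly stages have $\eta\ge\max\{2^{-m},z_j\}$. By (14), and since $H\le w_0\le w_1\le\cdots$, the epoch contributes at most $13w_{\min\{m,m^*\}}$ to $Z_j$.

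Let $\alpha_m$ be the expected number of level-$m$ trials that begin in $I_j$ and belong to epochs begun in $I_j$. Let $u_m$ be the expected number of sound ones among them. Then
$$\mathbb EZ_j\le12\phi(z_j)+13\sum_{m\le m^*}w_m\alpha_m.$$
These counts do not depend on the rewards after $I_j$. To bound them, we may therefore suppose that the means stay constant forever from $\nu_j$ on, and apply Step 2.

Every trial of level $0$ is sound, so $\alpha_0=u_0$. An unsound trial of level $m+1$ follows an inaccurate trial of level $m$, so $\alpha_{m+1}\le u_{m+1}+0.02\,\alpha_m$. Since $w_{m+1}\le2w_m$, it follows that
$$\sum_{m\le m^*}w_m\alpha_m\le2\sum_{m\le m^*}w_mu_m.$$

On the event in (S), a sound trial of level $m$ either is followed by a sound trial of level $m+1$ begun in $I_j$, or is the last trial begun in $I_j$. Thus $0.9\,u_m\le u_{m+1}+1$. By induction,
$$u_{m^*-i}+10\le(10/9)^i(u_{m^*}+10).$$

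It remains to bound $u_{m^*}$. If $z_j=\Delta_j/\Gamma$, the gap is at least $10\cdot2^{-m^*}$, so (S) gives $0.9\,u_{m^*}\le1$. Otherwise $z_j=\rho$, and a completed trial of level $m^*$ lasts at least $H/\rho^2$ steps. In both cases,
$$0.9\,u_{m^*}\le1+\rho^2|I_j|/H.$$

Finally, $2^{-m^*}>z_j/2$, so (5) gives $w_{m^*-i}\le2(1+i)2^{-i}\phi(z_j)$. The series $\sum_i(1+i)(5/9)^i$ converges, and hence
$$\sum_{m\le m^*}w_mu_m\le C\phi(z_j)\big(1+\rho^2|I_j|/H\big).$$
As $\phi\le H/\rho$, this proves (13).

**Step 5 (Combining the bounds).** By (5), $\phi(z_j)=\phi(\Delta_j/\Gamma)\le\Gamma\phi(\Delta_j)$. Since $\Gamma$ is an absolute constant, (12) and (13) give $Q\le6R_T/\Gamma+C\Phi$. Substituting into (8) and using $\Gamma\ge12C_1$, we find $R_T\le R_T/2+C\Phi$. This proves (2).

For (3), take $\rho=1/T$. For (4), note that $\Phi(\rho)\le\rho T+k\phi_\rho(\Delta)$. If $T\Delta^2>kH$, take $\rho=kH/(T\Delta)$. If $T\Delta^2\le kH\le T$, take $\rho=\sqrt{kH/T}$. If $kH>T$, use $R_T\le T$. □

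## 5. Lower Bound

We now show that (2) is tight for every list of gaps in $[0,1/4]$, provided that each gap may be used in two segments. In this section, $H=n/\ell+\log n$ is not rounded, and the agent also observes $b_t(a_t)$. All rewards are independent Bernoulli variables, and $c_0,c_1>0$ are absolute constants.

**Theorem 5.1 (Lower bound).** *Fix $T\ge1$ and numbers $\Delta_1,\dots,\Delta_k\in[0,1/4]$, and define $\Phi$ from them. For every agent, there is a reward process such that*
$$R_T\ge c_0\min\Big\{T,\inf_{0<\rho\le1}\Phi(\rho)\Big\}.$$
*The process consists of $k$ consecutive, possibly empty, stretches. The $j$-th stretch has at most two segments, each of gap at least $\Delta_j$.*

*Proof.* Let $x\in(0,1/4]$, let $L\ge1$ be an integer, and put $\Lambda=Lx^2$. In the first two steps we construct a random stretch of length $L$, with at most two segments of gap $x$, on which every agent has expected regret at least
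$$\frac{c_1}x\big(\min\{\Lambda,H\}+\max\{\log\Lambda,0\}\big).\tag{15}$$
Both steps are change-of-measure arguments of a standard type (cf. Auer et al., 2002; Seldin et al., 2014; Garivier & Moulines, 2011). The third step joins the stretches.

**Step 1 (Unknown arm).** Under $\mathbb P_0$, all means are $1/2$. Under $\mathbb P_i$, the mean of arm $i$ is raised to $1/2+x$. Draw $i$ uniformly from $\{1,\dots,n\}$, and let $\kappa_t=\frac1n\sum_i\mathbb P_i(a_t=i)$.

The divergence between the two Bernoulli laws satisfies $\mathrm{kl}(1/2,1/2+x)\le3x^2$, and the agent sees at most $2\ell$ rewards per step. The chain rule and the inequalities of Pinsker and Jensen give
$$\kappa_t\le\frac1n+\sqrt{3x^2\ell(t-1)/n}.$$
Next, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$, for all rewards before step $t$, has second moment $(1+4x^2)^{t-1}$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives
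$$\kappa_t\le\frac1n\sum_i\sqrt{\mathbb P_0(a_t=i)}\;e^{2x^2(t-1)}\le n^{-1/2}e^{2x^2(t-1)}.$$

If $(t-1)x^2\le H/96$, then $(t-1)x^2\le\max\{n/\ell,\log n\}/48$. One of the two displays then yields $\kappa_t\le3/4$. Each such step costs at least $x/4$, so the expected regret is at least $\min\{\Lambda,H\}/(384x)$.

**Step 2 (Unknown instant).** If $\log\Lambda\le5/4$, then $\log\Lambda\le\min\{\Lambda,H\}$, and Step 1 already gives (15). Otherwise, let
$$w=\Big\lfloor\frac{\log\Lambda}{20x^2}\Big\rfloor\ge1,\qquad B=\lfloor L/w\rfloor\ge10\sqrt\Lambda.$$
Cut the first $Bw$ steps into $B$ blocks of length $w$.

Under $\mathbb Q_0$, arm $1$ has mean $1/2+x$ and all other arms have mean $1/2$. Under $\mathbb Q_r$, for $1\le r\le B$, arms $1$ and $2$ exchange their means from the start of block $r$ on. Choose $\mathbb Q_0$ with probability $1/2$, and otherwise choose $r$ uniformly.

Let $f_t=\mathbb Q_0(a_t\ne1)$. Up to the end of block $r$, the likelihood ratio of $\mathbb Q_r$ to $\mathbb Q_0$ has second moment at most
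$$\big((1+16x^2/3)(1+4x^2)\big)^w\le e^{10x^2w}\le\sqrt\Lambda.$$
For $t$ in block $r$, it follows that
$$\mathbb Q_r(a_t\ne1)\le\big(f_t\sqrt\Lambda\big)^{1/2}\le\frac{1+f_t\sqrt\Lambda}2.$$
The expected regret is therefore at least
$$\frac x2\sum_{t\le Bw}f_t+\frac x{2B}\sum_{t\le Bw}\frac{1-f_t\sqrt\Lambda}2\ge\frac{xw}4\ge\frac{\log\Lambda}{160x}.\tag{16}$$
Whichever of the two constructions has the larger bound satisfies (15).

**Step 3 (Joining the stretches).** Draw $k$ stretches independently. The history before a stretch is independent of that stretch, so it acts as private randomness for the agent. Hence the bounds (15) add up.

If $T<16kH$, use $x=1/4$ and lengths at most $\lceil16H\rceil$ that sum to $T$. Each stretch has $\Lambda\le2H$, so the expected regret is at least $c_1T/8$.

If $T\ge16kH$, then by continuity some $\rho\in(0,1/4]$ satisfies $\rho T=\sum_j\phi_\rho(\Delta_j)$. Give stretch $j$ the gap $x_j=\max\{\Delta_j,\rho\}$ and the length $L_j=\lfloor\phi_\rho(\Delta_j)/\rho\rfloor$. Prolong the last segment to time $T$. Then $L_jx_j^2\ge Hx_j/(2\rho)$. Since $H\ge1+\log2$, the bound (15) for stretch $j$ is at least $c_1\phi_\rho(\Delta_j)/3$. The expected regret is thus at least $c_1\Phi(\rho)/6$.

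In both cases, some realization of the stretches has at least the average regret. □

**Corollary 5.1 (Minimax regret).** *Let $k\ge2$, $T\ge1$ and $0\le\Delta\le1/4$. Over reward processes with at most $k$ segments and all gaps at least $\Delta$, the minimax regret is $\Theta(\Psi(T,k,\Delta))$, with absolute constants.*

*Proof.* The upper bound is (4). For the lower bound, apply Theorem 5.1 with $\lfloor k/2\rfloor\ge k/3$ gaps equal to $\Delta$. Since $\Psi\le T$, it suffices to show that $\inf_\rho\{\rho T+k\phi_\rho(\Delta)\}\ge\Psi/2$.

The function $\rho\mapsto\phi_\rho(\Delta)$ is nonincreasing. So, for every $\rho_0\in(0,1]$, the infimum is at least $\min\{\rho_0T,k\phi_{\rho_0}(\Delta)\}$. Take $\rho_0=\min\{1,\sqrt{kH/T}\}$, and let $\theta=T\Delta^2/(kH)$. If $\theta\le1$, this minimum equals $\Psi$. If $\theta>1$, it equals
$$\frac k\Delta\min\Big\{H\sqrt\theta,\ H+\tfrac12\log\theta\Big\}\ge\frac\Psi2.\qquad\square$$

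*Remark 3 (Large changes do not help).* Let $k\ge4$ and $T\Delta^2>kH$. The lower bound persists if every change must move some mean by at least $1/2$. It therefore holds under the assumption of Yu and Mannor (2009), for any $\epsilon<1/4$.

To see this, use $\lfloor k/4\rfloor$ stretches with $x=\Delta$ and $L=\lceil T/k\rceil$. Follow each by one step with mean vector $(1,0,\dots,0)$, and prolong the last such step to time $T$. Under $\mathbb Q_r$, for $r\ge1$, set the mean of arm $1$ to zero on the first step of block $r$. This multiplies the second moment by at most $4$, which leaves the conclusion of (16) intact because $B\ge10\sqrt\Lambda$. There are at most $k$ segments, every change has the required size, and (15) gives a regret of order at least $\Psi$.

## 6. Discussions

Theorem 4.1 and Corollary 5.1 determine the order of the minimax regret whenever at least one change is allowed. The restriction to $k\ge2$ is needed, since bounded regret is possible without changes. We have not tuned the constants, and they are far too large for the TAH algorithm to be practical as stated. Finding the sharp constants remains open.

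Our algorithm randomizes its queries, whereas WMD is deterministic. The random marks prevent an opponent from hiding short segments between the tests. We do not know whether a deterministic agent can attain (2), or whether (2) can hold when the changes are chosen in response to past queries.

Finally, our bound charges for every change of the means, including changes that leave the best arm in place. With full observation, the guarantee of Luo and Schapire (2015) lets the means drift as long as one arm keeps its lead. It would be interesting to obtain the rate $\Psi$ under that weaker condition.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, *32*, 48–77.

Auer, P., Gajane, P., & Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

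Avner, O., Mannor, S., & Shamir, O. (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.

Donoho, D., & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, *32*, 962–994.

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.*, *7*, 1079–1105.

Gaillard, P., Stoltz, G., & van Erven, T. (2014). A second-order bound with excess losses. *COLT*.

Garivier, A., & Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

Gopalan, A., Lakshminarayanan, B., & Saligrama, V. (2021). Bandit quickest changepoint detection. *NeurIPS*.

Karnin, Z., Koren, T., & Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.

Kartzman, J., Hawkins, C., & Hale, M. (2026). Approximately optimal multi-stream quickest change detection. Preprint, arXiv:2601.22561.

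Lu, Z., Zhang, Q., Chen, X., Zhang, F., Woodruff, D., & Hazan, E. (2024). Adaptive regret for bandits made possible: Two queries suffice. *ICLR*. arXiv:2401.09278.

Luo, H., & Schapire, R. E. (2015). Achieving all with no parameters: AdaNormalHedge. *COLT*. arXiv:1502.05934.

Rouyer, C., & Seldin, Y. (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*.

Seldin, Y., Bartlett, P., Crammer, K., & Abbasi-Yadkori, Y. (2014). Prediction with limited advice and multiarmed bandits with paid observations. *ICML*.

Wei, C.-Y., & Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Xu, Q., Mei, Y., & Moustakides, G. V. (2021). Optimum multi-stream sequential change-point detection with sampling control. *IEEE Trans. Inform. Theory*, *67*, 7627–7636.

Yu, J. Y., & Mannor, S. (2009). Piecewise-stationary bandit problems with side observations. *ICML*, 1177–1184.
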